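# The exact worst-case discount threshold for unique solvability of a non-exchangeable replicator mean field game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stationary mean field game that Yoshioka, Tsujimura, and Tanaka associated with the replicator dynamic of non-exchangeable agents. Its unique solvability was known only for sufficiently large discount rates $\delta$. For actions and types in $[0,1]$, we determine the exact threshold $\delta_*$: the game has a unique solution for every admissible initial distribution and every admissible utility with bound $\bar U$ and Lipschitz constant $L_U$ if and only if $\delta\ge\delta_*$. The threshold is given by an elementary optimization problem. It equals $\bar U$ when $L_U\le3\bar U/5$ and $L_U$ when $L_U\ge2\bar U$. For arbitrary $\delta>0$, we prove existence under an Osgood-type condition and uniqueness for monotone utilities. The uniqueness proofs use a hidden monotonicity of the game, which holds although its Hamiltonian is not separable. As an application, a tragedy of the commons model with uniform initial distribution and non-increasing Lipschitz marginal benefit is uniquely solvable at every discount rate.

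## 1. Introduction

### 1.1 Research background

The replicator dynamic describes a population whose members imitate more successful actions [13]. Its agents react only to current utilities, whereas agents in a mean field game (MFG) optimize over the future [11]. The discount rate connects the two kinds of models, since several MFGs reduce to myopic dynamics when it is large [1, 2].

Yoshioka [14] constructed an MFG counterpart of the replicator dynamic by inverse control. Yoshioka, Tsujimura, and Tanaka [15] formulated a stationary version with a continuum of agent types. Their main result, Proposition 4 of [15], gives a unique solution by a contraction argument, which needs both $\delta>\frac{3+\sqrt5}{2}\bar U$ and $\delta>2(\bar U+L_U)$. They left existence and uniqueness for small $\delta$ open. To our knowledge, theirs is the best available result for this model.

The usual route to uniqueness without a smallness condition is the monotonicity method of Lasry and Lions [11]. Imitation makes the jump rates depend on the population, as in Boltzmann-type games of knowledge growth [3]. The Hamiltonian is therefore not separable, an obstacle noted in [14]. Cecchin et al. [5] recently proved uniqueness for a different class of finite-state games with population-dependent rates, assuming that the cost is monotone strongly enough to dominate the interaction. Uniqueness due to a large discount has been studied for other MFG systems by Cirant and Continelli [6].

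Existence is also delicate. For a fixed value function, the Fokker–Planck (FP) equation of [15] has the form of the equilibrium equation of Kingman's house-of-cards model [10]. That model can develop an atom at the maximal fitness, and integrability conditions decide whether it does [4, 10].

### 1.2 Aim and contribution

Our first aim is to find the optimal form of Proposition 4 of [15]. **Proposition 4** below shows that unique solvability holds throughout the class of data considered there if and only if
$$
\delta\ge\bar U\quad\text{and}\quad\delta\ge L_U\,\kappa(\bar U/\delta),
$$
where $\kappa$ is an explicit function with values in $[1,5/3]$. The resulting threshold is always less than half of any discount rate covered by the proof in [15].

Our second aim is to treat arbitrary discount rates, for which further assumptions are thus unavoidable. We prove existence under an Osgood-type condition, and uniqueness under a weighted Lasry–Lions condition that need not be strict (**Proposition 5**). For weakly continuous utilities and fully supported initial distributions on $[0,1]$, an equilibrium exists at every discount rate if a singular part is allowed (**Proposition 6**).

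We borrow the idea of pairing the difference of two equations with the difference of their measures from [11], and the condensation mechanism from [4, 10]. The new ingredients are a monotone operator obtained by eliminating the value function (**Proposition 1**) and a sharp sensitivity estimate derived from it (**Proposition 3**).

**Section 2** states the model, **Section 3** gives the results, and **Section 4** applies them to the tragedy of the commons. **Section 5** concludes. The **Appendix** has two lemmas (**Section A.1**) and the proofs of the propositions (**Section A.2**).

## 2. Mean field game

### 2.1 Preliminaries and model

The action space $(\Omega,\rho)$ and the type space $I$ are compact metric spaces; both are $[0,1]$ in [15]. Let $\mathcal P$ be the set of Borel probability measures on $\Omega$. We use the total variation (TV) norm $\|h\|_{\rm TV}=\sup_{|f|\le1}|\int f\,\mathrm dh|$. Set $\mathbb X=C(\Omega\times I)$. Let $\mathbb W$ be the set of TV-continuous maps $I\to\mathcal P$, with $\|m-n\|_{\mathbb W}=\max_y\|m(y,\cdot)-n(y,\cdot)\|_{\rm TV}$.

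Fix $\bar U,L_U>0$. The data are an initial distribution $\mu_0\in\mathbb W$ and a utility $U:\Omega\times I\times\mathbb W\to\mathbb R$. They are *admissible* if
$$0\le U\le\bar U,\tag{1}$$
$$\text{the family }\{U(\cdot,\cdot,m)\}_{m\in\mathbb W}\text{ is equicontinuous},\tag{2}$$
$$|U(x,y,m)-U(x,y,n)|\le L_U\|m-n\|_{\mathbb W}.\tag{3}$$
These are the assumptions of [15], restricted to $\mathbb W$. Our counterexamples also satisfy them on the signed measures used there. A *modulus* of $U$ is a continuous non-decreasing function $\phi$ with $\phi(0)=0$ and $|U(x,y,m)-U(x',y,m)|\le\phi(\rho(x,x'))$ for all arguments.

An agent of type $y$ starts from the law $\mu_0(y,\cdot)$ and jumps into $\mathrm dz$ at rate $w(z)m(y,\mathrm dz)$, where $w\ge0$ is the control. The running reward is $\delta U-\frac12\int w^2\,\mathrm dm$, discounted at rate $\delta>0$. In equilibrium, $m$ is the discounted time average of the agent's law. With
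$$
s(x,y)=1+\frac1\delta\Big(\int_\Omega\Phi(z,y)\,m(y,\mathrm dz)-\Phi(x,y)\Big),\tag{4}
$$
the FP and Hamilton–Jacobi–Bellman (HJB) equations are
$$s(x,y)\,m(y,\mathrm dx)=\mu_0(y,\mathrm dx),\tag{5}$$
$$\Phi(x,y)=U(x,y,m)+\frac1{2\delta}\int_\Omega\big(\Phi(z,y)-\Phi(x,y)\big)_+^2\,m(y,\mathrm dz).\tag{6}$$

For each $y$, equation (5) implies that $s>0$ $\mu_0$-a.e., that $s\ge0$ $m$-a.e., and that $m=\mu_0/s$ on $\{s>0\}$.

A *solution* is a pair $(m,\Phi)\in\mathbb W\times\mathbb X$ satisfying (4)–(6) such that no $m(y,\cdot)$ charges $\{s(\cdot,y)=0\}$. Equivalently, $m=\mu_0/s$ and (6) hold. These are equations (24) and (25) of [15].

### 2.2 Responses to a fixed utility

Let $\mu\in\mathcal P$ and $u\in C(\Omega)$ with $0\le u\le\bar U$. A *response* to $(u,\mu)$ is a pair $(m,\Phi)\in\mathcal P\times C(\Omega)$ such that, with $s=1+\delta^{-1}(\int\Phi\,\mathrm dm-\Phi)$,
$$
s\,m=\mu,\qquad\Phi(x)=u(x)+\frac1{2\delta}\int\big(\Phi(z)-\Phi(x)\big)_+^2\,m(\mathrm dz).\tag{7}
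$$
It is *regular* if $m(\{s=0\})=0$. Thus $(m,\Phi)\in\mathbb W\times\mathbb X$ is a solution exactly when its section at each $y$ is a regular response to $(U(\cdot,y,m),\mu_0(y,\cdot))$.

For $m\in\mathcal P$ and a bounded Borel function $s$, define
$$
T(x)=s(x)+\frac12\int\big(s(x)-s(z)\big)_+^2\,m(\mathrm dz),\qquad A(x)=1+\int\big(s(x)-s(z)\big)_+\,m(\mathrm dz).\tag{8}
$$
Any index on $(m,s)$ is passed on to $T$ and $A$. Since $\Phi(z)-\Phi(x)=\delta(s(x)-s(z))$, the HJB equation in (7) reads
$$
u(x)+\delta T(x)=\delta+\int\Phi\,\mathrm dm.\tag{9}
$$
The right-hand side does not depend on $x$, and $s=\mathrm d\mu/\mathrm dm$. Hence (9) is the indifference condition of a static game with payoff $u+\delta T$.

## 3. Mathematical analysis

All propositions are proved in **Section A.2**.

### 3.1 Hidden monotonicity

Our first result says that the additional payoff $T$ is a monotone decreasing function of $m$.

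***Proposition 1***

*Let $\mu,m_0,m_1\in\mathcal P$. Let $s_0,s_1$ be bounded Borel functions, non-negative $(m_0+m_1)$-a.e., with $s_0m_0=s_1m_1=\mu$. Put $h=m_1-m_0$ and, for $0<\tau<1$,*
$$m_\tau=m_0+\tau h,\qquad s_\tau=\frac{\mathrm d\mu}{\mathrm dm_\tau},\qquad f_\tau=\frac{\mathrm dh}{\mathrm dm_\tau}.$$
*Then*
$$
\int(T_0-T_1)\,\mathrm dh\ \ge\ \int_0^1\!\!\int s_\tau A_\tau f_\tau^2\,\mathrm dm_\tau\,\mathrm d\tau.\tag{10}
$$
*In particular, the left-hand side is non-negative, and it vanishes only if $s_0=s_1$ $\mu$-a.e.*

This allows us to analyze responses at every discount rate. We use the convention $1/0=+\infty$.

***Proposition 2***

*Let $\delta>0$, $\mu\in\mathcal P$, and $u\in C(\Omega)$ with $0\le u\le\bar U$.*

*(a) A response exists. Every response satisfies $u\le\Phi$, $\max\Phi=\max u$, and $|\Phi(x)-\Phi(x')|\le|u(x)-u(x')|$.*

*(b) If $(m_i,\Phi_i)$ is a regular response to $(u_i,\mu)$ for $i=0,1$, then $\int(u_1-u_0)\,\mathrm d(m_1-m_0)\ge0$, with equality only if $m_0=m_1$. There is at most one regular response to $(u,\mu)$. If $\mu$ has full support, all responses to $(u,\mu)$ have the same $\Phi$ and the same $s$, and $s\ge0$ on $\Omega$.*

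*(c) Every response is regular if $\delta\ge\bar U$. The same is true if $u$ has a modulus $\phi$ such that $\delta\int\mu(\mathrm dx)/\phi(\rho(x,x_0))>1$ for all $x_0\in\Omega$.*

*(d) Let $(m_n,\Phi_n)$ be responses to $(u_n,\mu_n)$, where $u_n\to u$ uniformly and $\mu_n\to\mu$ in TV. Along a subsequence, $m_n\to m$ weakly and $(\Phi_n,s_n)\to(\Phi,s)$ uniformly, where $(m,\Phi)$ is a response to $(u,\mu)$. If this response is regular, then $m_n\to m$ in TV along that subsequence.*

### 3.2 The exact threshold

For $0<b\le1$, define
$$
j(p,d)=\frac p{1-(1-p)d}+\frac{1-p}{(1+pd)^2},\qquad
\kappa(b)=\sup\Big\{j(p,d):0<p<1,\ d\ge0,\ d+\frac{pd^2}2\le b\Big\}.\tag{11}
$$
By **Lemma A1**, $\kappa$ is non-decreasing and left-continuous. It equals $1$ on $(0,1/2]$, exceeds $1$ on $(1/2,1]$, and satisfies $\kappa(1)=5/3$. It determines the best Lipschitz constant of the response.

***Proposition 3***

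*Let $\delta\ge\bar U$, and let $(m_i,\Phi_i)$ be the response to $(u_i,\mu)$ for $i=0,1$. If $m_0\ne m_1$, then*
$$
\|m_1-m_0\|_{\rm TV}<\frac{\kappa(\bar U/\delta)}\delta\,\|u_1-u_0\|_\infty.\tag{12}
$$
*If $\Omega=[0,1]$ and $0<k<\kappa(\bar U/\delta)$, there are $\mu,u_0,u_1$ for which $\|m_1-m_0\|_{\rm TV}>(k/\delta)\|u_1-u_0\|_\infty$.*

By the properties of $\kappa$, we can define $\delta_*=\delta_*(\bar U,L_U)$ through
$$
[\delta_*,\infty)=\big\{\delta\ge\bar U:\ \delta\ge L_U\,\kappa(\bar U/\delta)\big\}.\tag{13}
$$
The following is our main result.

***Proposition 4***

*(a) If $\delta\ge\delta_*$, the MFG has exactly one solution for all admissible data. It satisfies $0\le\Phi\le\bar U$, and $m(y,\cdot)$ is equivalent to $\mu_0(y,\cdot)$ for every $y$.*

*(b) Let $\Omega=I=[0,1]$. If $0<\delta<\bar U$, there are admissible data with no solution. If $\bar U\le\delta<\delta_*$, there are admissible data with at least two solutions.*

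*(c) We have $\delta_*=\bar U$ if $L_U\le3\bar U/5$, and $\delta_*=L_U$ if $L_U\ge2\bar U$. In all cases,*
$$
\max\{\bar U,L_U\}\le\delta_*\le\min\Big\{\max\{\bar U,\tfrac53L_U\},\ \max\{2\bar U,L_U\}\Big\}\le\bar U+L_U.
$$

***Remark 1*** The printed statement of Proposition 4 of [15] lists only the condition $\delta>\frac{3+\sqrt5}2\bar U$. Its proof also takes $\delta$ large enough that the constant $C_\delta$ in equation (66) of [15] is less than one. This requires $\delta>2(\bar U+L_U)$, and hence $\delta>2\delta_*$. Parts (b) and (c) show that a condition involving $L_U$ cannot be omitted.

### 3.3 Arbitrary discount rates

We use the Osgood-type condition that $U$ has a modulus $\phi$ with
$$
\int_\Omega\frac{\mu_0(y,\mathrm dx)}{\phi(\rho(x,x_0))}=+\infty\quad\text{for all }(x_0,y)\in\Omega\times I.\tag{14}
$$
It holds on $\Omega=[0,1]$ if $U$ is uniformly Lipschitz in $x$ and each $\mu_0(y,\cdot)$ dominates a positive multiple of Lebesgue measure. It also holds on a finite $\Omega$ if each $\mu_0(y,\cdot)$ charges every point.

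We call $U$ *monotone* if there is a finite Borel measure $\omega$ on $I$, with full support, such that
$$
\int_I\int_\Omega\big(U(x,y,m)-U(x,y,n)\big)\,(m-n)(y,\mathrm dx)\,\omega(\mathrm dy)\le0\quad\text{for all }m,n\in\mathbb W.\tag{15}
$$
This is the Lasry–Lions condition [11] for a maximized payoff, with a weight on the types.

***Proposition 5***

*Let the data be admissible and let $\delta>0$.*

*(a) A solution exists if (14) holds or if $\delta\ge\bar U$, whatever the value of $L_U$.*

*(b) If $U$ is monotone, there is at most one solution. Hence (14) and (15) together give a unique solution for every $\delta>0$.*

*(c) Let $\Omega=I=[0,1]$, let $\mu_0$ be uniform, and let $\phi$ be continuous, concave, and non-decreasing with $\phi(0)=0$. A solution exists for every $\delta>0$ and every admissible $U$ with modulus $\phi$ if and only if $\int_0^1\mathrm dr/\phi(r)=+\infty$.*

In our non-existence examples, mass condenses on $\{s=0\}$. Allowing such mass restores existence for weakly continuous utilities. Let $\Omega=I=[0,1]$, and let $\mathcal Q$ be the set of probability measures $m(y,\mathrm dx)\,\mathrm dy$ on $\Omega\times I$ with Lebesgue second marginal, equipped with the weak topology.

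***Proposition 6***

*Let $U:\Omega\times I\times\mathcal Q\to[0,\bar U]$ be continuous. Let $\mu_0\in\mathbb W$, and assume that each $\mu_0(y,\cdot)$ has full support. For every $\delta>0$, there is $(m,\Phi)\in\mathcal Q\times\mathbb X$ satisfying (4)–(6) for a.e. $y$. For these $y$, the part of $m(y,\cdot)$ singular to $\mu_0(y,\cdot)$ is carried by the maximizers of $U(\cdot,y,m)$.*

It was shown in [15] that $m\to\mu_0$ as $\delta\to+\infty$. For small $\delta$ and fully supported $\mu_0$, the measure $m$ is instead an approximate Nash equilibrium of the static game.

***Proposition 7***

*Assume (1). If $\mu_0(y,\cdot)$ has full support and (4)–(6) hold at $y$ with $\Phi(\cdot,y)$ continuous, then*
$$
\max_xU(x,y,m)-\int U(x,y,m)\,m(y,\mathrm dx)\le\delta+\sqrt{\delta\bar U/2}.
$$

## 4. The tragedy of the commons

Let $\Omega=I=[0,1]$ and let $\mu_0$ be uniform. The harvesting utility in Sections 4.2 and 4.3 of [15] has the form
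$$
U(x,y,m)=\big(F(y)R(\alpha_m)-c_0\big)x-P\,\mathbf 1_{\{x\ge\underline x\}},\qquad\alpha_m=\int_I\int_\Omega x\,m(y,\mathrm dx)\,\mathrm dy.\tag{16}
$$
Here $c_0$ is a unit cost, $P\ge0$ is a penalty, and $0<\underline x<1$. Adding a constant to $U$ shifts $\Phi$ by that constant and leaves $m$ unchanged, so the sign condition in (1) is immaterial.

The finite difference system (29)–(30) of [15] is (4)–(6) with $\Omega$ and $I$ replaced by finite grids. We replace $\mathrm dy$ in (16) by the uniform probability measure on the grid of types.

***Proposition 8***

*Let $F$ be positive and continuous, and let $R$ be non-increasing and Lipschitz on $[0,1]$. The following statements hold for every $\delta>0$.*

*(a) If $P=0$, the MFG has exactly one solution.*

*(b) If $P>0$, the same is true when $\mathbb X$ is replaced by the functions that are uniformly continuous on each of $[0,\underline x)\times I$ and $[\underline x,1]\times I$.*

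*(c) For every $P\ge0$ and every grid, the finite difference system has exactly one solution in which each $m(y,\cdot)$ is a probability vector.*

***Remark 2*** The computations in [15] use $F(y)=1+2y$, $R(\alpha)=\max\{\alpha,1/200\}^{-2}$, and $0.01\le\delta\le10$. The oscillation of this utility exceeds $10^5$, so those computations lie outside the range of the contraction argument. **Proposition 8** covers these parameters, with or without the discontinuous penalty. It does not assert convergence of the iteration used in [15].

## 5. Conclusion

We determined exactly which discount rates guarantee a unique solution of the replicator MFG on the unit interval, given the bound and Lipschitz constant of the utility. Under an Osgood-type condition and monotonicity, the game is uniquely solvable at every discount rate.

The threshold is a worst-case statement, and a particular non-monotone game may have a unique solution below it. Our monotonicity identity uses both the quadratic cost and the stationary form of the FP equation. Whether it has an analogue for the time-dependent games of [14] remains open.

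## Appendix

### A.1 Auxiliary results

***Lemma A1***

*The function $\kappa$ is non-decreasing and left-continuous. It equals $1$ on $(0,1/2]$, exceeds $1$ on $(1/2,1]$, and satisfies $\kappa(1)=5/3$. The supremum in (11) is unchanged if we require $d+pd^2/2<b$. If $0<p<1$, $d>0$, and $d+pd^2/2<b$, then $j(p,d)<\kappa(b)$.*

***Proof***

Monotonicity is clear. Continuity of $j$ in $d$ allows the strict constraint, which in turn gives left-continuity. The function $j(p,\cdot)$ is strictly convex and $j(p,0)=1$. This proves the last assertion. It also shows that only $d=0$ and the curve $d+pd^2/2=b$ matter in (11).

Put $a=1-(1-p)d$, $c=1+pd$, and $\beta=d+pd^2/2$. Direct calculation gives
$$
j(p,d)-1=p(1-p)d\Big(\frac1a-\frac1c-\frac1{c^2}\Big)=\frac{p(1-p)d\,(2\beta-c)}{ac^2}.\tag{17}
$$
This is non-positive if $\beta\le1/2$. It is positive if $\beta=b>1/2$ and $p$ is small.

On the curve $\beta=1$, we have $a=pd(1+d/2)$ and $1-p/2\le d<1$. In particular, $1+d/2\ge\frac32(1-p)$. Therefore
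$$
j(p,d)-1=\frac{(1-p)(2-c)}{(1+d/2)c^2}\le\frac23,
$$
and the left-hand side tends to $2/3$ as $p\to0$. □

The next lemma identifies two-point laws as the extremal case.

***Lemma A2***

*Let $\xi$ be a bounded random variable with mean $1$. Let $a$ and $c$ be the minimum and maximum of its support. Put $d=c-a$, $W=\mathbb E(c-\xi)^2$, and $\mathcal A(t)=1+\mathbb E(t-\xi)_+$. If $d+W/2\le b$ with $0<b\le1$, then $a>0$ and*
$$
J:=\mathbb E\,\frac1{\xi\,\mathcal A(\xi)}\le\kappa(b).
$$
*Equality requires either $d=0$, or both $\xi\in\{a,c\}$ a.s. and $d+W/2=b$.*

***Proof***

If $d=0$, then $\xi=1$ and $J=1$. Assume $d>0$. Then $c>1$ and $d\le1$, so $a>0$. Put $p=W/d^2\in(0,1)$, so that $d+pd^2/2\le b$.

Let $\xi'$ be an independent copy of $\xi$. Symmetry and $\mathbb E\xi=1$ give the first identity below, and the definition of $\mathcal A$ gives the second:
$$
\mathbb E\frac1\xi-1=\mathbb E\Big[(\xi-\xi')_+\Big(\frac1{\xi'}-\frac1\xi\Big)\Big],\qquad\mathbb E\frac1\xi-J=\mathbb E\frac{(\xi-\xi')_+}{\xi\,\mathcal A(\xi)}.
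$$
Subtract them and use $\xi\le c$ and $\mathcal A(\xi)\le\mathcal A(c)=c$. This gives
$$
J-1\le\mathbb E\big[(\xi-\xi')_+\,g(\xi')\big],\qquad g(t)=\frac1t-\frac1c-\frac1{c^2}.
$$
Since $g$ is convex and $g(c)<0$,
$$
g(t)\le\frac{c-t}d\,g(a)_+\quad\text{on }[a,c],\text{ with strict inequality for }t>a.\tag{18}
$$

Put $w=c-\xi$ and $w'=c-\xi'$. Both lie in $[0,d]$, so
$$
(\xi-\xi')_+(c-\xi')=(w'-w)_+\,w'\le w'^2(1-w/d)\le w'^2(1-w^2/d^2).
$$
The last expression has expectation $p(1-p)d^2$. Consequently,
$$
J-1\le p(1-p)d\,g(a)_+,\qquad g(a)=\frac{d+d^2/a-1}{(a+d)^2}.\tag{19}
$$
For fixed $d$, the positive part of the last fraction is non-increasing in $a>0$. Moreover, $c-1=\mathbb Ew\ge W/d=pd$, so $a\ge1-(1-p)d>0$. Replacing $a$ by this lower bound in (19) and using (17), we obtain
$$
J\le\max\{1,j(p,d)\}\le\kappa(b).
$$

If $\mathbb P(a<\xi<c)>0$, then $\mathbb P(a<\xi'<\xi)>0$, and (18) makes the inequality strict. Otherwise $\mathbb P(\xi=a)=p$ and $J=j(p,d)$. In that case, **Lemma A1** gives strict inequality unless $d+W/2=b$. □

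### A.2 Proofs of Propositions

We use the Fan–Glicksberg theorem [7, 8] in the following form. Let $K$ be a non-empty compact convex subset of a Hausdorff locally convex space. A correspondence from $K$ to $K$ with closed graph and non-empty convex values has a fixed point. The single-valued case is the Schauder–Tychonoff theorem [9].

***Proof of Proposition 1***

Put $\nu=m_0+m_1$, $r_\tau=\mathrm dm_\tau/\mathrm d\nu$ for $0\le\tau\le1$, and $\gamma=\mathrm d\mu/\mathrm d\nu$. Pointwise statements in this proof hold outside a fixed $\nu$-null set. We have $r_0+r_1=1$ and $\gamma=s_0r_0=s_1r_1$. Hence $r_\tau\ge\min\{\tau,1-\tau\}$, and $s_\tau=\gamma/r_\tau$ is bounded by $\max\{\|s_0\|_\infty,\|s_1\|_\infty\}$.

For $0<\tau<1$, we have $f_\tau=(r_1-r_0)/r_\tau$ and $\partial_\tau s_\tau=-s_\tau f_\tau$. These functions are uniformly bounded for $\tau$ in compact subsets of $(0,1)$, so we may differentiate under the integral sign. Omitting the index $\tau$,
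$$
\begin{aligned}
\partial_\tau T(x)&=-s(x)f(x)A(x)+\int\Big[\big(s(x)-s(z)\big)_+s(z)+\frac12\big(s(x)-s(z)\big)_+^2\Big]h(\mathrm dz)\\
&=-s(x)f(x)A(x)+\frac12\int\big(s(x)^2-s(z)^2\big)_+\,h(\mathrm dz).
\end{aligned}\tag{20}
$$

The next step is the calculation behind Cramér's formula for the one-dimensional energy distance; see [12]. We have
$$
\frac12\big(s(x)^2-s(z)^2\big)_+=\int_0^\infty t\,\mathbf 1_{\{s(z)\le t<s(x)\}}\,\mathrm dt.
$$
Also, $h(\{s>t\})=-h(\{s\le t\})$ because $h(\Omega)=0$. Integrating (20) against $h$ therefore gives
$$
-\frac{\mathrm d}{\mathrm d\tau}\int T_\tau\,\mathrm dh=\int s_\tau A_\tau f_\tau^2\,\mathrm dm_\tau+\int_0^\infty t\,\big[h(\{s_\tau\le t\})\big]^2\,\mathrm dt.\tag{21}
$$

It remains to treat the endpoints. As $\tau\downarrow0$, we have $T_\tau\to T_0$ boundedly on $\{r_0>0\}$. On $\{r_0=0\}$, we have $\gamma=0$ and hence $T_\tau=0\le T_0$, while $h$ is a non-negative measure there. Thus $\int T_0\,\mathrm dh\ge\lim_{\tau\downarrow0}\int T_\tau\,\mathrm dh$. In the same way, $\int T_1\,\mathrm dh\le\lim_{\tau\uparrow1}\int T_\tau\,\mathrm dh$. Integrating (21) in $\tau$ proves (10).

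Since $A_\tau\ge1$ and $s_\tau m_\tau=\mu$, the right-hand side of (10) vanishes only if $r_0=r_1$ $\mu$-a.e. In that case, $s_0=s_1$ $\mu$-a.e. □

***Proof of Proposition 2***

**(a)** We use a damped update modeled on Algorithm 1 of [15]. Let
$$
K=\big\{\Phi\in C(\Omega):0\le\Phi\le\bar U,\ |\Phi(x)-\Phi(x')|\le|u(x)-u(x')|\text{ for all }x,x'\big\}.
$$
This set is non-empty and convex, and it is compact by the Arzelà–Ascoli theorem. Give $\mathcal P$ the weak topology and put $\varepsilon=\delta/(\delta+\bar U)$. For $(m,\Phi)\in\mathcal P\times K$, define $s$ as in (7) and set
$$
\tilde m=(1-\varepsilon s)m+\varepsilon\mu,\qquad\tilde\Phi=\varepsilon u+\psi(\Phi),\qquad\psi(t)=(1-\varepsilon)t+\frac\varepsilon{2\delta}\int(\Phi-t)_+^2\,\mathrm dm.
$$

Since $s\le1/\varepsilon$ and $\int s\,\mathrm dm=1$, we have $\tilde m\in\mathcal P$. On $[0,\bar U]$,
$$
0=1-\varepsilon-\varepsilon\bar U/\delta\le\psi'\le1-\varepsilon,\qquad0\le\psi\le\psi(\bar U)=(1-\varepsilon)\bar U.
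$$
Hence $\tilde\Phi\in K$. The map $(m,\Phi)\mapsto(\tilde m,\tilde\Phi)$ is continuous, because pointwise convergence in $K$ is uniform. It has a fixed point, and its fixed points are responses.

Now take any response. The integral in (7) is non-negative and vanishes at a maximizer of $\Phi$. Thus $u\le\Phi$ and $\max\Phi=\max u$. Moreover,
$$
T=G(s),\qquad G(t)=t+\frac12\int(t-s)_+^2\,\mathrm dm,\qquad G'\ge1.\tag{22}
$$
By (9), $|\Phi(x)-\Phi(x')|=\delta|s(x)-s(x')|\le|u(x)-u(x')|$.

**(b)** For any two responses with the same $\mu$, equation (9) gives
$$
\int(u_1-u_0)\,\mathrm d(m_1-m_0)=\delta\int(T_0-T_1)\,\mathrm d(m_1-m_0).\tag{23}
$$
If both are regular, then each $m_i=\mu/s_i$ is equivalent to $\mu$. **Proposition 1** applies and gives the inequality and its equality case.

The pair $(u,m)$ determines $\Phi$. Indeed, suppose that $\Phi_0$ and $\Phi_1$ solve the same HJB equation, and let $x$ maximize $\Phi_0-\Phi_1$. Then $\Phi_0(z)-\Phi_0(x)\le\Phi_1(z)-\Phi_1(x)$ for all $z$, so (7) gives $\Phi_0(x)\le\Phi_1(x)$. Exchanging the roles gives $\Phi_0=\Phi_1$. There is therefore at most one regular response.

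Suppose that $\mu$ has full support, and take two responses to $(u,\mu)$. Each $s_i$ is continuous and positive $\mu$-a.e., so $s_i\ge0$ everywhere. By (23) and **Proposition 1**, $s_0=s_1$ $\mu$-a.e., and hence everywhere. Then $\Phi_0-\Phi_1$ is constant, and the constant is zero because $\max\Phi_i=\max u$.

**(c)** Let $\xi$ have the law of $s$ under $m$, and use the notation of **Lemma A2**. The numbers $a$ and $c$ are the extreme values of $s$ on $\operatorname{supp}m$. Since $G(a)=a$ and $G(c)=c+W/2$, equations (9) and (22) give, for every $\delta>0$,
$$
d+\frac W2=\frac1\delta\Big(\max_{\operatorname{supp}m}u-\min_{\operatorname{supp}m}u\Big)\le\frac{\bar U}\delta.\tag{24}
$$
If $\delta\ge\bar U$, then **Lemma A2** gives $a>0$. The response is then regular, and $s$ has a positive minimum on $\operatorname{supp}m=\operatorname{supp}\mu$.

Under the second condition, suppose that $s(x_0)\le0$ for some $x_0$. Part (a) gives $s(x)\le\phi(\rho(x,x_0))/\delta$. Hence
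$$
1\ge m(\{s>0\})=\int\frac{\mathrm d\mu}s\ge\delta\int\frac{\mu(\mathrm dx)}{\phi(\rho(x,x_0))}>1,
$$
a contradiction. Thus $s>0$ on $\Omega$.

**(d)** By (a), the functions $\Phi_n$ are bounded and equicontinuous. Choose a subsequence along which $\Phi_n$ converges uniformly and $m_n$ converges weakly. Then $s_n$ converges uniformly, and both equations in (7) pass to the limit.

Fix $\eta>0$. On $\{s>\eta\}$, we have $m_n=\mu_n/s_n$ for large $n$, and these restrictions converge in TV to the restriction of $m$. All the measures have total mass one, so
$$
\limsup_n\|m_n-m\|_{\rm TV}\le2m(\{s\le\eta\}).
$$
If the limit is regular, the right-hand side tends to zero with $\eta$. □

***Proof of Proposition 3***

Put $b=\bar U/\delta$ and $S=\operatorname{supp}\mu$.

**Step 1: The estimate.** For $0\le\theta\le1$, let $(m^\theta,\Phi^\theta)$ be the response to $(u^\theta,\mu)$, where $u^\theta=(1-\theta)u_0+\theta u_1$. By **Proposition 2** and its proof, this response is unique and regular, and $\min_Ss^\theta>0$. By uniqueness and part (d), $m^\theta$ is TV-continuous in $\theta$, and $s^\theta$ is continuous in $\theta$ in the uniform norm. Consequently,
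$$
J(\theta)=\int\frac{\mathrm dm^\theta}{s^\theta A^\theta}
$$
is continuous and positive. By (24) and **Lemma A2**, $J(\theta)\le\kappa(b)$.

Fix $\theta$ and apply **Proposition 1** to $m^\theta$ and $m^{\theta'}$, with $h=m^{\theta'}-m^\theta$. The interpolants satisfy $1/s_\tau=(1-\tau)/s^\theta+\tau/s^{\theta'}$ on $S$. It follows that $\int(s_\tau A_\tau)^{-1}\mathrm dm_\tau\to J(\theta)$ as $\theta'\to\theta$, uniformly in $\tau$. The Cauchy–Schwarz inequality gives
$$
\|h\|_{\rm TV}^2=\Big(\int|f_\tau|\,\mathrm dm_\tau\Big)^2\le\big(J(\theta)+o(1)\big)\int s_\tau A_\tau f_\tau^2\,\mathrm dm_\tau.
$$
Integrating in $\tau$ and using (10) and (23), we obtain
$$
\delta\|h\|_{\rm TV}^2\le\big(J(\theta)+o(1)\big)\,|\theta'-\theta|\,\|u_1-u_0\|_\infty\,\|h\|_{\rm TV}.
$$
The continuous function $\theta\mapsto\|m^\theta-m^0\|_{\rm TV}$ thus has upper right Dini derivative at most $J(\theta)\|u_1-u_0\|_\infty/\delta$. Therefore
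$$
\|m_1-m_0\|_{\rm TV}\le\frac{\|u_1-u_0\|_\infty}\delta\int_0^1J(\theta)\,\mathrm d\theta.\tag{25}
$$

**Step 2: Strictness.** Suppose that $m_0\ne m_1$ and that (12) fails. Then $u_0\ne u_1$, and (25) forces $J\equiv\kappa(b)$. By (24) and the equality case of **Lemma A2**, each $\theta\in(0,1)$ satisfies one of two alternatives: either $m^\theta=\mu$, or $u^\theta$ takes only the values $0$ and $\bar U$ on $S$.

If the second alternative holds for some $\theta\in(0,1)$, then $u_0=u_1$ on $S$, because both functions take values in $[0,\bar U]$. **Proposition 2(b)** then gives $m_0=m_1$. If the first holds for all $\theta\in(0,1)$, continuity gives $m_0=m_1=\mu$. Both conclusions contradict $m_0\ne m_1$.

**Step 3: Optimality.** By **Lemma A1**, choose $p,d$ with $d+pd^2/2<b$ and $j(p,d)>k$. Put $a=1-(1-p)d$ and $c=1+pd$. Define $m$, $s$, and a sign $\sigma$ on four points as follows; the rows for $A$ and $T$ are computed from (8).

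| $x$ | $0$ | $1/3$ | $2/3$ | $1$ |
|---|---|---|---|---|
| $m(\{x\})$ | $p/2$ | $p/2$ | $(1-p)/2$ | $(1-p)/2$ |
| $s(x)$ | $a$ | $a$ | $c$ | $c$ |
| $\sigma(x)$ | $1$ | $-1$ | $1$ | $-1$ |
| $A(x)$ | $1$ | $1$ | $c$ | $c$ |
| $T(x)$ | $a$ | $a$ | $c+pd^2/2$ | $c+pd^2/2$ |

Then $\mu=sm$ is a probability measure. The signed measure $h=\sigma(sA)^{-1}m$ gives zero mass to each level set of $s$, and $\|h\|_{\rm TV}=j(p,d)$.

For small $\varepsilon\ge0$, put $m_\varepsilon=m+\varepsilon h$ and $s_\varepsilon=\mathrm d\mu/\mathrm dm_\varepsilon$. All four masses are positive, so (20) is valid at $\varepsilon=0$. Its integral term vanishes, and hence $T_\varepsilon=T-\varepsilon\sigma+o(\varepsilon)$ at the four points.

The oscillation of $T$ is $d+pd^2/2<b$. We can therefore fix $\lambda$ such that $u_\varepsilon=\lambda-\delta T_\varepsilon$ takes values in $(0,\bar U)$ for all small $\varepsilon$. Extend $u_\varepsilon$ to $[0,1]$ by linear interpolation.

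Since $u_\varepsilon+\delta T_\varepsilon$ is constant on $\operatorname{supp}\mu$, **Proposition 1** and (9) identify $m_\varepsilon$ with the measure of the regular response to $(u_\varepsilon,\mu)$. Finally, as $\varepsilon\downarrow0$,
$$
\frac{\|m_\varepsilon-m_0\|_{\rm TV}}{\|u_\varepsilon-u_0\|_\infty}=\frac{\varepsilon j(p,d)}{\delta\varepsilon+o(\varepsilon)}\longrightarrow\frac{j(p,d)}\delta>\frac k\delta.
$$
□

***Proof of Proposition 4***

**Step 1: Existence for $\delta\ge\bar U$.** Let $\mathcal K$ be the closed convex hull of $\{U(\cdot,\cdot,m):m\in\mathbb W\}$ in $\mathbb X$. It is compact by (1) and (2).

For $(v,y)\in\mathcal K\times I$, every response to $(v(\cdot,y),\mu_0(y,\cdot))$ is regular by **Proposition 2(c)**. By parts (a), (b), and (d), there is exactly one such response, and it is continuous in $(v,y)$ for the TV and uniform norms. The continuity is uniform because $\mathcal K\times I$ is compact.

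These responses thus define a continuous map $v\mapsto(B(v),\Phi_v)$ from $\mathcal K$ to $\mathbb W\times\mathbb X$. By (3), the map $v\mapsto U(\cdot,\cdot,B(v))$ is continuous from $\mathcal K$ to itself. A fixed point gives a solution. The bounds on $\Phi$ follow from **Proposition 2(a)**, and the equivalence of the measures follows from $m=\mu_0/s$.

**Step 2: Uniqueness for $\delta\ge\delta_*$.** Suppose that two solutions have measures $m\ne n$. Choose $y$ at which $\|m-n\|_{\mathbb W}$ is attained. By (12) and (3),
$$
\|m-n\|_{\mathbb W}<\frac{\kappa(\bar U/\delta)L_U}\delta\,\|m-n\|_{\mathbb W}\le\|m-n\|_{\mathbb W},
$$
a contradiction. Hence $m=n$, and the value functions agree by **Proposition 2(b)**. This proves (a).

**Step 3: Non-existence for $\delta<\bar U$.** For $0<\eta<1$, put $c=1+2\eta$ and $s(x)=c\min\{1,\sqrt{x/\eta}\}$. Then
$$
\int_0^1\frac{\mathrm dx}{s(x)}=\frac{1+\eta}{1+2\eta}<1.\tag{26}
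$$
Let $m$ be $\mathrm dx/s(x)$ plus an atom at $0$ carrying the remaining mass. Then $sm=\mathrm dx$, and
$$
0\le T\le c+\frac12\int(c-s)^2\,\mathrm dm\le c+\frac{c(c-1)}2.
$$
The last expression tends to $1$ as $\eta\to0$. For small $\eta$, the continuous function $u=\bar U-\delta T$ therefore takes values in $[0,\bar U]$.

Substitution shows that $(m,\bar U-\delta s)$ is a response to $(u,\mathrm dx)$ whose associated function is $s$. By **Proposition 2(b)**, every response has this same $s$. By (26), none is regular. Hence the data $U(x,y,n)=u(x)$ and $\mu_0(y,\mathrm dx)=\mathrm dx$ admit no solution.

**Step 4: Non-uniqueness for $\bar U\le\delta<\delta_*$.** Here $k=\delta/L_U<\kappa(\bar U/\delta)$. Take $\mu,u_0,u_1$ and their responses from the second part of **Proposition 3**, so that $\|u_1-u_0\|_\infty<L_U\|m_1-m_0\|_{\rm TV}$. Regard $m_0$ and $m_1$ as elements of $\mathbb W$ that do not depend on $y$. Set $\mu_0(y,\cdot)=\mu$ and
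$$
U(x,y,n)=u_0(x)+\min\Big\{1,\frac{\|n-m_0\|_{\mathbb W}}{\|m_1-m_0\|_{\mathbb W}}\Big\}\big(u_1(x)-u_0(x)\big).
$$
These data are admissible, and $U(\cdot,y,m_i)=u_i$. Both responses are therefore solutions. This proves (b).

**Step 5: The bounds.** Part (c) follows from (13), the bounds $1\le\kappa\le5/3$, and the identity $\kappa=1$ on $(0,1/2]$. For its last inequality, use the first entry of the minimum if $L_U\le\bar U$ and the second entry otherwise. □

***Proof of Proposition 5***

**(a)** Step 1 of the preceding proof used $\delta\ge\bar U$ only to ensure that all responses are regular. Every element of $\mathcal K$ inherits the modulus $\phi$. Under (14), regularity therefore follows from **Proposition 2(c)** for every $\delta>0$, and the same argument applies.

**(b)** Let $m$ and $n$ be the measures of two solutions, and let $D(y)$ be the inner integral in (15). The function $D$ is continuous, and it is non-negative by **Proposition 2(b)**. Since $\omega$ has full support, (15) gives $D\equiv0$. The equality case in **Proposition 2(b)** yields $m=n$, and then the value functions agree.

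**(c)** If $\int_0^1\mathrm dr/\phi(r)=+\infty$, then (14) holds and (a) applies.

Otherwise, put $\chi(x)=\min\{\phi(x),\bar U\}$ and $U(x,y,n)=u(x)=\bar U-\chi(x)$. This utility has modulus $\phi$, since $\phi$ is subadditive. Take any response to $(u,\mathrm dx)$. By **Proposition 2(b)**, $s\ge0$, so $0\le T\le s+s^2/2$. Equation (9) gives
$$
\chi(x)/\delta=T(x)-T(0)\le s(x)+s(x)^2/2.
$$
Thus $s\ge\sqrt{1+2\chi/\delta}-1$, and
$$
m(\{s>0\})=\int_0^1\frac{\mathrm dx}{s(x)}\le\delta\int_0^1\frac{\mathrm dx}{\chi(x)}+\sqrt{\frac\delta2}\int_0^1\frac{\mathrm dx}{\sqrt{\chi(x)}}.
$$
Both integrals are finite. For small $\delta$ the right-hand side is less than one, so no response is regular. □

***Proof of Proposition 6***

The set $\mathcal Q$ is convex, compact, and metrizable. For $(m,y)\in\mathcal Q\times I$, all responses to $(U(\cdot,y,m),\mu_0(y,\cdot))$ share the same functions $\Phi_m(\cdot,y)$ and $s_m(\cdot,y)\ge0$, by **Proposition 2(b)**. By part (d) and compactness, $m\mapsto(\Phi_m,s_m)$ is continuous from $\mathcal Q$ to $\mathbb X^2$. The correspondence
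$$
\Gamma(m)=\{n\in\mathcal Q:\ s_m\,n=\mu_0(y,\mathrm dx)\,\mathrm dy\}
$$
therefore has closed graph and convex values.

To see that $\Gamma(m)$ is non-empty, put $\pi(y)=1-\int\mu_0(y,\mathrm dx)/s_m(x,y)$. This is a Borel function. Because a response exists, $\pi(y)\ge0$, and $\pi(y)>0$ only if $\min_xs_m(x,y)=0$. The smallest minimizer $x_*(y)$ of $s_m(\cdot,y)$ is lower semicontinuous in $y$, hence Borel. Adding an atom of mass $\pi(y)$ at $x_*(y)$ to $\mu_0(y,\cdot)/s_m(\cdot,y)$ produces an element of $\Gamma(m)$.

Let $m\in\Gamma(m)$ be a fixed point. For a.e. $y$, the measure $m(y,\cdot)$ agrees on $\{s_m(\cdot,y)>0\}$ with the measure of any response. The two measures thus give the same mass to $\{s_m(\cdot,y)=0\}$, where $\Phi_m(\cdot,y)$ is constant. The integrals in (4) and (6) are therefore the same for both measures, so $(m,\Phi_m)$ satisfies (4)–(6) at $y$.

The singular part of $m(y,\cdot)$ is carried by the zeros of $s_m(\cdot,y)$. These points minimize $s_m(\cdot,y)$, so they maximize $U(\cdot,y,m)$ by (9) and (22). □

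***Proof of Proposition 7***

Fix $y$, write $u=U(\cdot,y,m)$, and use the notation of (24). Full support gives $s\ge0$, and hence $T\ge0$, on $\Omega$. By (9),
$$
\max u-\int u\,\mathrm dm=\delta\Big(\int T\,\mathrm dm-\min T\Big)\le\delta\int T\,\mathrm dm=\delta\Big(1+\frac12\operatorname{Var}\xi\Big).
$$
Since $0\le\xi\le c$ and $\mathbb E\xi=1$, we have $\operatorname{Var}\xi\le c-1\le\sqrt W$. By (24), $W\le2\bar U/\delta$. Combining these estimates proves the claim. □

***Proof of Proposition 8***

**(a)** After adding a constant, the utility is admissible for suitable $\bar U$ and $L_U$. It is uniformly Lipschitz in $x$, so (14) holds. With $\omega(\mathrm dy)=\mathrm dy/F(y)$, the left-hand side of (15) equals
$$
\big(R(\alpha_m)-R(\alpha_n)\big)(\alpha_m-\alpha_n)\le0.
$$
**Proposition 5** applies.

**(b)** Replace $\Omega$ by the disjoint union of $[0,\underline x]$ and $[\underline x,1]$, placed at positive distance from each other. Let the penalty be $0$ on the first component and $P$ on the second. On this compact space, $U$ is uniformly Lipschitz in $x$ and (14) holds. The penalty does not depend on $m$, so (15) is unchanged. **Proposition 5** gives a unique solution.

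The measures of a solution have no atoms. Deleting the additional endpoint, and conversely extending $\Phi$ to it by continuity, therefore identifies these solutions with those in the statement.

**(c)** On a finite grid, every point is an atom of $\mu_0(y,\cdot)$, so (14) holds. Condition (15) holds with $\omega(\{y\})$ proportional to $1/F(y)$. By **Proposition 2(c)**, all responses are regular. Every probability-valued solution of the finite difference system is therefore a solution in the sense of **Section 2.1**, and **Proposition 5** applies. □
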